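\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\J}{\mathbb{J}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\sM}{\mathscr{M}}
\newcommand{\Mmat}{\mathscr{M}_{\rm mat}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\mA}{\mathsf{A}}\newcommand{\mB}{\mathsf{B}}\newcommand{\mC}{\mathsf{C}}
\newcommand{\mE}{\mathsf{E}}\newcommand{\mF}{\mathsf{F}}\newcommand{\mG}{\mathsf{G}}
\newcommand{\mH}{\mathsf{H}}\newcommand{\mK}{\mathsf{K}}\newcommand{\mL}{\mathsf{L}}
\newcommand{\mM}{\mathsf{M}}\newcommand{\mN}{\mathsf{N}}\newcommand{\mQ}{\mathsf{Q}}
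\newcommand{\mR}{\mathsf{R}}\newcommand{\mS}{\mathsf{S}}\newcommand{\mT}{\mathsf{T}}
\newcommand{\mU}{\mathsf{U}}\newcommand{\mV}{\mathsf{V}}\newcommand{\mW}{\mathsf{W}}
\newcommand{\mX}{\mathsf{X}}\newcommand{\mY}{\mathsf{Y}}
\newcommand{\vb}{\mathsf{b}}\newcommand{\vc}{\mathsf{c}}\newcommand{\vu}{\mathsf{u}}
\newcommand{\vv}{\mathsf{v}}\newcommand{\vx}{\mathsf{x}}\newcommand{\vy}{\mathsf{y}}
\newcommand{\vz}{\mathsf{z}}
\newcommand{\head}[1]{\smallskip\noindent{\bf #1}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{Matrices with displacement structure:\\
faster inversion and system solving\\ by blockwise lattice reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider an $m\times n$ matrix given by a generator of length $\alpha\le\min(m,n)$
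for an invertible Sylvester or Stein operator whose two matrices are each block
diagonal, with companion blocks of pairwise coprime polynomials. This includes
Toeplitz- and Hankel-like matrices, and Vandermonde- and Cauchy-like matrices with
distinct nodes. We show that inversion, rank computation, and linear system solving
with up to $\alpha$ right-hand sides can be done deterministically in
$O(\alpha^{\omega-1}p+\alpha\sM(p)\log p)$ field operations. Here $p=\max(m,n)$,
$\omega>2$ is a feasible exponent of matrix multiplication, and $\sM$ is a
quasi-linear cost function for polynomial multiplication, taken to be
$\Omega(d\log\log d)$ over finite fields. The bound holds over every field, given
constants that depend only on the field and on $p$; without such constants, the first
term becomes $\alpha^{\omega-1}\sM(p)$. In previous bounds, randomized or not, the
first term carries an extra factor of at least $\log(p/\alpha)$. The main ingredient
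is a reduction algorithm for triangular polynomial lattices that recurses on the
dimension as well as on the degree.
\end{abstract}

\section{Introduction}

Fast algorithms for structured matrices reduce inversion to multiplication by
splitting the matrix in halves. For dense matrices this reduction loses only a
constant factor, because the cost of the products decays geometrically with the depth
of the recursion. For structured matrices the products have a cost that is essentially
linear in the size. All levels then cost about the same, and a logarithmic factor is
lost. In this paper we remove that factor from the part of the cost that comes from
dense matrix multiplication.

\head{Displacement operators.}
Let $\F$ be a field, $\mM\in\F^{m\times m}$ and $\mN\in\F^{n\times n}$. The
\emph{Sylvester} and \emph{Stein} operators on $\F^{m\times n}$ are
\[
\nabla_{\mM,\mN}(\mA)=\mM\mA-\mA\mN,\qquad \Delta_{\mM,\mN}(\mA)=\mA-\mM\mA\mN .
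\]
If $\cL$ is one of them, an \emph{$\cL$-generator of length $\alpha$} of $\mA$ is a
pair $(\mG,\mH)\in\F^{m\times\alpha}\times\F^{n\times\alpha}$ with
$\cL(\mA)=\mG\mH^t$~\cite{KKM79,Pan01}. It determines $\mA$ when $\cL$ is invertible.
We write $\cL'$ for the operator of the same type with $\mM$ and $\mN$ exchanged.

We work with the operators introduced by Bostan, Jeannerod, Mouilleron and
Schost~\cite{BJMS17}. Let $\mathbf P$ be a family of monic, nonconstant, pairwise
coprime polynomials in $\F[x]$ whose degrees add up to $m$, and let
$\mathbb M_{\mathbf P}$ be the block-diagonal matrix formed by their companion
matrices. Let $\mathbf Q$ be a second such family, of total degree $n$. An operator is
\emph{associated with $(\mathbf P,\mathbf Q)$} if it is $\nabla_{\mM,\mN}$ or
$\Delta_{\mM,\mN}$ with
\[
\mM\in\{\mathbb M_{\mathbf P},\mathbb M_{\mathbf P}^t\},\qquad
\mN\in\{\mathbb M_{\mathbf Q},\mathbb M_{\mathbf Q}^t\}.
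\]
The companion matrix of $x^m-\varphi$ is the shift matrix $\Z_{m,\varphi}$, with ones
on the subdiagonal and $\varphi$ in the upper right corner. A family of linear
polynomials gives a diagonal matrix with distinct entries. Together, these two cases
yield the Toeplitz, Hankel, Vandermonde and Cauchy structures.

\head{Problem statement.}
Let $\cL$ be an invertible operator associated with $(\mathbf P,\mathbf Q)$, and let
$\mA$ be given by an $\cL$-generator of length $\alpha$, with
$1\le\alpha\le\min(m,n)$. Following~\cite{BJMS17}, we consider three problems.
\begin{description}
\item[${\sf mul}(\cL,\alpha,\beta)$:] compute $\mA\mB$, for a given
$\mB\in\F^{n\times\beta}$.
\item[${\sf inv}(\cL,\alpha)$:] for $m=n$, compute an $\cL'$-generator of $\mA^{-1}$
of length at most $\alpha$, or report that $\mA$ is singular.
\item[${\sf solve}(\cL,\alpha)$:] for a given $\vb\in\F^m$, compute a solution of
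$\mA\vx=\vb$, or report that there is none. If $\vb=0$ and $\mA$ has a nonzero
kernel, the solution must be nonzero.
\end{description}
Throughout, $p=\max(m,n)$.

\head{Cost measures.}
The \emph{time} of an algorithm is the number of arithmetic operations and zero tests
it performs in $\F$. We put $\lg d=\log_2\max(d,2)$. We fix $\omega>2$ such that
$s\times s$ matrices over $\F$ can be multiplied in time $O(s^\omega)$. We also fix
$\sM$ such that polynomials of degree less than $d$ can be multiplied in time
$\sM(d)$. We assume that $\sM(d)/d$ is nondecreasing, that $\sM(2d)=O(\sM(d))$, and
that $\sM(d)=O(d^{1+\epsilon})$ for all $\epsilon>0$. If $\F$ is finite, we also
assume that $\sM(d)=\Omega(d\lg\lg d)$. The choice
$\sM(d)=\Theta(d\lg d\,\lg\lg d)$ is valid over any field~\cite{CK91}.

Unless stated otherwise, algorithms may use \emph{precomputed constants}, that is,
elements of $\F$ that depend only on $\F$ and on the dimensions and degrees of the
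input. They serve only to multiply polynomial matrices
(Lemma~\ref{lem:matmul}). In characteristic zero none is needed. Over a large field a
single element of large multiplicative order suffices, as in the large-field bounds
of~\cite{BJMS17}. For our two theorems we also give the cost without such constants.

\head{Background work.}
The divide-and-conquer algorithm of Morf~\cite{Morf80} and of Bitmead and
Anderson~\cite{BA80}, made Las Vegas for arbitrary inputs by Kaltofen~\cite{Kal95},
inverts Toeplitz-like matrices in time $O(\alpha^2\sM(p)\lg p)$. Bostan, Jeannerod and
Schost~\cite{BJS08} introduced fast matrix multiplication into this scheme and obtained
$O(\alpha^{\omega-1}\sM(p)\lg(p)^2)$. The main theorem of~\cite{BJMS17} applies to all
invertible operators associated with $(\mathbf P,\mathbf Q)$. It solves
${\sf mul}(\cL,\alpha,\alpha)$ deterministically in time
\begin{equation}\label{eq:oldmul}
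\begin{cases}
O(\alpha^{\omega-1}\sM(p)+\alpha\sM(p)\lg p)&\text{over any field,}\\
O(\alpha^{\omega-1}p+\alpha\sM(p)\lg p)&\text{if ${\rm char}(\F)=0$ or $|\F|\ge2p$,}
\end{cases}
\end{equation}
and it solves ${\sf inv}$ and ${\sf solve}$ by Las Vegas algorithms in time
\begin{equation}\label{eq:oldinv}
\begin{cases}
O\big(\alpha^{\omega-1}\sM(p)\lg(p/\alpha)\big)&\text{in general,}\\
O\big((\alpha^{\omega-1}p+\alpha\lg(\alpha)\sM(p))\lg(p/\alpha)\big)
&\text{if ${\rm char}(\F)=0$ or $|\F|\ge2p$.}
\end{cases}
\end{equation}

Two recent works remove the randomization for classical structures. Khichane and
Neiger~\cite{KN26} solve Toeplitz-, Vandermonde- and Cauchy-like systems, and compute
nullspace bases, deterministically in time $O(\alpha^{\omega-1}\sM(p)\lg p)$ over any
field. They also report on a preprint of Jeannerod~\cite{Jea}, which reduces
Toeplitz-like inversion deterministically to block Toeplitz inversion, with a cost of
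$\alpha^{\omega-1}p$ up to logarithmic factors. Both routes lead to approximation
problems on polynomial matrices. These are solved by halving the order~\cite{BL94,GJV03},
so the logarithmic factor remains.

\head{Main results.}
We show that the multiplication bounds~\eqref{eq:oldmul} also hold for inversion and
system solving, that no randomization is needed, and that the sharper of the two bounds
is valid over all fields.

\begin{theorem}\label{thm:main}
Let $\F$ be any field, let $\cL$ be an invertible operator associated with
$(\mathbf P,\mathbf Q)$, and let $1\le\alpha\le\min(m,n)$ and $p=\max(m,n)$. Then
${\sf inv}(\cL,\alpha)$ and ${\sf solve}(\cL,\alpha)$ can be solved deterministically in
time
\[
O\big(\alpha^{\omega-1}p+\alpha\,\sM(p)\lg p\big).
\]
Within the same bound, one can compute the rank of $\mA$ and solve $\mA\vx=\vb$ for
$\alpha$ given vectors $\vb$. Without precomputed constants, all these tasks take time
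$O(\alpha^{\omega-1}\sM(p)+\alpha\sM(p)\lg p)$.
\end{theorem}

The theorem rests on a result about polynomial matrices. We call
$\mB\in\F[x]^{r\times r}$ an \emph{$x$-Hermite matrix} if it is lower triangular, its
diagonal entries are monomials $x^{d_1},\dots,x^{d_r}$, and the other entries of column
$j$ have degree less than $d_j$. Recall that a polynomial matrix is \emph{row reduced}
if the leading coefficient vectors of its rows are linearly independent.

\begin{theorem}\label{thm:lattice}
Given an $r\times r$ $x$-Hermite matrix $\mB$ of degree at most $g$, with $g\ge1$, one
can compute deterministically a unimodular matrix $\mU$ of degree at most $g$ such that
$\mU\mB$ is row reduced, in time
\[
O\big(r^\omega g+r^2\sM(g)\lg g\big).
\]
Without precomputed constants, the time is $O(r^\omega\sM(g)+r^2\sM(g)\lg g)$.
\end{theorem}

This is the cost of one product of $r\times r$ matrices of degree $g$, plus that of
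$r^2$ scalar gcds. The algorithm is a recursive, blockwise variant of the LLL algorithm.
It reduces \emph{windows} of consecutive rows, and the degree of a recursive call is the
spread of the diagonal degrees in its window. Give a call of size $s$ and degree $g$ the
weight $s^2g$. We show that each round of calls either lowers the LLL potential by a
constant fraction of this weight, or leaves the diagonal degrees almost sorted. In the
second case, three calls of smaller total weight finish the work. As a result, the calls
whose size is close to $s$ have total weight $O(r^2g)$ and account for
$O(r^2g\,s^{\omega-2})$ operations in dense matrix products. Summing over $s=r,r/2,\dots$
gives a geometric series.

\head{Comparison with previous work.}
All comparisons are for the same $\omega$, that is, for the same dense multiplication
routine; they apply to the classical one as well. Take
$\sM(d)=\Theta(d\lg d\,\lg\lg d)$. As soon as $\alpha^{\omega-2}\ge\lg(p)^2\lg\lg p$, the
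cost in Theorem~\ref{thm:main} is $O(\alpha^{\omega-1}p)$, with no logarithmic factor.
If moreover $\alpha\le p^{1-\epsilon}$ for a fixed $\epsilon>0$, we gain a factor $\lg p$
over the second bound in~\eqref{eq:oldinv}. In the same range, we gain a factor
$\lg(p)^2\lg\lg p$ over the first bound in~\eqref{eq:oldinv} and over the bound
of~\cite{KN26}. More generally, we improve on~\eqref{eq:oldinv} by an unbounded factor
whenever $\alpha$ and $p/\alpha$ both tend to infinity. For bounded $\alpha$ or bounded
$p/\alpha$, we recover the classical costs $O(\sM(p)\lg p)$ and $O(p^\omega)$.

Khichane and Neiger~\cite[\S1]{KN26} leave three questions for future work: the operators
of~\cite{BJMS17}, several right-hand sides for a possibly singular matrix, and a refined
bound $O(\alpha^\omega\sM(p/\alpha)\lg(p/\alpha))$. Theorem~\ref{thm:main} settles the
first two for system solving. For the above $\sM$ it goes beyond the third, since its
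bound is then $O(\alpha^{\omega-1}p+\alpha^2\sM(p/\alpha)\lg(p/\alpha))$. For $\alpha$
right-hand sides over an infinite field, the term $\alpha^{\omega-1}p$ cannot be improved
except by improving $\omega$ (Proposition~\ref{prop:lower}). The constants hidden in our
bounds are large, and we make no claim about practical efficiency.

Several of our tools come from elsewhere. The potential is that of Lenstra, Lenstra and
Lov\'asz~\cite{LLL82}. Reducing integer lattices by overlapping blocks goes back to
Sch\"onhage~\cite{Sch84} and to Koy and Schnorr~\cite{KS01}, and Neumaier and
Stehl\'e~\cite{NS16} analyzed a recursive version. Kirchner, Espitau and
Fouque~\cite{KEF21} and Ryan and Heninger~\cite{RH23} adapt the working precision to the
shape of the Gram--Schmidt profile, and they reach matrix multiplication time over the
integers under heuristic assumptions. These are the closest relatives of our algorithm.
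The passage from Toeplitz-like to block Toeplitz matrices is due to
Jeannerod~\cite{Jea}, whose preprint we know only through the account in~\cite{KN26}. We
prove the version we need, which allows singular and rectangular matrices. Solving
Toeplitz systems by polynomial reduction goes back to~\cite{BGY80}. Our contribution is
Theorem~\ref{thm:lattice}, with its worst-case analysis, and the resulting bounds.

\head{An application.}
Theorem~\ref{thm:lattice} also speeds up matrix Pad\'e approximation with the uniform
shift. For the problem below, the algorithm of Giorgi, Jeannerod and
Villard~\cite{GJV03} takes time $O((r^\omega\tau+r^2\sM(\tau))\lg\tau)$ in our model.

\begin{corollary}\label{cor:approx}
Let $r'\le r$, and let $\mF\in\F[x]^{r\times r'}$ have degree less than $\tau$. A row
reduced basis of the module
$\{u\in\F[x]^{1\times r}: u\mF\equiv0\bmod x^\tau\}$ can be computed deterministically in
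time $O(r^\omega\tau+r^2\sM(\tau)\lg\tau)$.
\end{corollary}

\head{Organization of the paper.}
Section~\ref{sec:prelim} fixes notation and states the results we use
from~\cite{BJMS17}. Section~\ref{sec:lattice} proves Theorem~\ref{thm:lattice}.
Section~\ref{sec:toeplitz} applies it to block Toeplitz systems and to approximants.
Section~\ref{sec:inv} proves Theorem~\ref{thm:main} and the lower bound.
Appendix~\ref{app:finite} deals with polynomial matrix products over finite fields.

\section{Preliminaries}\label{sec:prelim}

\subsection{Basic notation}

We write $\I_s$ for the identity matrix and $\J_s$ for the reversal matrix of size $s$.
We compute in the field $\F((x^{-1}))$ of Laurent series in $x^{-1}$. The degree of a
series is its largest exponent, with $\deg0=-\infty$. The degree of a vector or matrix is
the largest degree of its entries, so that $\deg(\mX\mY)\le\deg\mX+\deg\mY$. The
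polynomial part $[\mX]_+$ of $\mX$ is the polynomial matrix such that
$\deg(\mX-[\mX]_+)<0$. For a tuple of integers $\bd=(d_1,\dots,d_s)$ we put
$x^{\bd}=\diag(x^{d_1},\dots,x^{d_s})$. A tuple is \emph{sorted} if it is nondecreasing.

Let $\cO=\F[[x^{-1}]]$ be the ring of series of degree at most $0$. The group
$\GL_s(\cO)$ consists of the matrices of degree at most $0$ whose constant coefficient is
invertible. It contains $\I_s+\mX$ whenever $\deg\mX<0$. Multiplying a row vector by an
element of $\GL_s(\cO)$ does not change its degree.

\subsection{Polynomial matrices}\label{ssec:polmat}

For $d\ge1$, put
\[
\Mmat(d,s)=s^\omega d+s^2\sM(\lceil d\rceil).
\]

\begin{lemma}\label{lem:matmul}
Over any field, two $s\times s$ polynomial matrices of degree less than $d$ can be
multiplied in time $O(\Mmat(d,s))$. Within the same bound, one can invert a matrix of
$\GL_s(\cO)$ modulo $x^{-d}$.
\end{lemma}

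\begin{proof}
If $\F$ has an element of multiplicative order at least $2d$, the product is obtained by
evaluation and interpolation at its powers~\cite{BS05}. This covers all infinite fields.
Finite fields are treated in Appendix~\ref{app:finite}, by combining known techniques.
For the inverse, we invert the constant coefficient in time $O(s^\omega)$~\cite{BH74} and
apply Newton iteration.
\end{proof}

This lemma is the only place where precomputed constants are used. Without them, the
product takes time $O(s^\omega\sM(d))$~\cite{CK91}. For degrees $d=O(d_0)$, the lemma
thus remains true if the first term of $\Mmat$ is multiplied by $\sM(d_0)/d_0$. All the
estimates below then hold, with the same proofs, once the terms involving $\omega$ are
multiplied by this factor. Taking $d_0=p$ and $d_0=g$ gives the last assertions of
Theorems~\ref{thm:main} and~\ref{thm:lattice}, and we do not return to this variant.

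\subsection{Structured products and changes of operator}

We use two results from~\cite{BJMS17}. In both, $\cL$ is an invertible operator
associated with $(\mathbf P,\mathbf Q)$, we have $\alpha\le\min(m,n)$, and the algorithms
are deterministic. The costs called $\mathscr C(\mathbf P,\mathbf Q)$ and
$\mathscr D(\mathbf P,\mathbf Q)$ in that paper have been replaced by their upper bound
$O(\sM(p)\lg p)$.

\begin{proposition}[{\cite[Theorem~1]{BJMS17}}]\label{prop:mul}
Problem ${\sf mul}(\cL,\alpha,\alpha)$ can be solved in time
\[
O\Big(\sum_{0\le j\le\lceil\log_2\alpha\rceil}2^j\,
\Mmat\big(2^jp/\alpha,\lceil\alpha/2^j\rceil\big)+\alpha\sM(p)\lg p\Big),
\]
which is $O(\alpha^{\omega-1}p+\alpha\sM(p)\lg p)$.
\end{proposition}

The first bound is proved in~\cite{BJMS17} in terms of the cost of polynomial matrix
multiplication, so Lemma~\ref{lem:matmul} makes it available over any field. The second
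follows because the $j$th term of the sum is
$O(2^{j(2-\omega)}\alpha^{\omega-1}p+\alpha\sM(p))$. The proposition also applies to
$\mA^t$. Indeed, transposing the displacement equation gives a generator of $\mA^t$ for an
invertible operator associated with $(\mathbf Q,\mathbf P)$.

The next result is based on Pan's transformations of operators~\cite{Pan90}. Let
$\cH=\nabla_{\Z_{m,0},\Z_{n,1}^t}$. This operator is invertible and is associated with
$(x^m,x^n-1)$.

\begin{proposition}[{\cite[Section~4]{BJMS17}}]\label{prop:equiv}
\leavevmode
\begin{enumerate}
\item[(a)] There are invertible matrices $\mL$ and $\mR$, depending only on $\cL$, that can
be applied to a vector in time $O(\sM(p)\lg p)$ and have the following property. From an
$\cL$-generator of length $\alpha$ of $\mA$, one can compute an $\cH$-generator of length
$\alpha+2$ of $\mL\mA\mR$ in time $O(\alpha\sM(p)\lg p)$.
\item[(b)] For $m=n$, problem ${\sf inv}(\cL,\alpha)$ reduces to one instance of
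${\sf inv}(\cH,\alpha+2)$, at an extra cost of $O(\alpha^{\omega-1}p+\alpha\sM(p)\lg p)$.
\end{enumerate}
\end{proposition}

\section{Reducing triangular lattices}\label{sec:lattice}

This section is devoted to the proof of Theorem~\ref{thm:lattice}. A \emph{reduction} of a
nonsingular $s\times s$ matrix $\mB$ over $\F((x^{-1}))$ is a pair $(\mU,\delta)$, with
$\mU\in\GL_s(\F[x])$ and $\delta$ a sorted tuple of integers, such that
\[
\mU\mB=x^\delta\mW\qquad\text{for some }\mW\in\GL_s(\cO).
\]
For polynomial $\mB$, this says that $\mU\mB$ is row reduced with row degrees $\delta$.
Multiplying $\mB$ on the right by an element of $\GL_s(\cO)$ does not change its
reductions.

\subsection{Profiles}

The \emph{profile} of an $s\times s$ $x$-Hermite matrix $\mB$ is the tuple $\bd$ of its
diagonal degrees, and its \emph{width} is $\max\bd-\min\bd$. By definition,
$\mB x^{-\bd}-\I_s$ has negative degree. Hence $\mB x^{-\bd}\in\GL_s(\cO)$, and
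\begin{equation}\label{eq:cond}
\deg\mB\le\max\bd,\qquad \deg\mB^{-1}\le-\min\bd\le0 .
\end{equation}
If $\bd$ is sorted, then $x^{-\bd}\mB-\I_s$ has negative degree too, so $(\I_s,\bd)$ is a
reduction of $\mB$. Our goal is therefore to sort the profile. We measure progress with
the partial sums, the potential and the largest inversion:
\[
\sigma_i(\bd)=d_1+\dots+d_i,\qquad
\Phi(\bd)=\sum_{i=1}^s\sigma_i(\bd),\qquad
h(\bd)=\max_{i\le j}\,(d_i-d_j).
\]

\begin{lemma}\label{lem:major}
Let $(\mU,\delta)$ be a reduction of an $x$-Hermite matrix $\mB$ with profile $\bd$. Then
$\min\bd\le\delta_i\le\max\bd$ and $\sigma_i(\delta)\le\sigma_i(\bd)$ for all $i$, and
$\sigma_s(\delta)=\sigma_s(\bd)$. Moreover, $\deg\mU$ is at most the width of $\mB$.
\end{lemma}

\begin{proof}
By~\eqref{eq:cond}, row $i$ of $\mU=x^\delta\mW\mB^{-1}$ has degree at most
$\delta_i-\min\bd$, and column $i$ of $\mU^{-1}=\mB\mW^{-1}x^{-\delta}$ has degree at most
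$\max\bd-\delta_i$. Both are nonzero polynomial vectors. This gives the bounds on
$\delta_i$ and on $\deg\mU$.

Now consider the first $i$ rows of $\mB\mW^{-1}=\mU^{-1}x^\delta$. As $\mB$ is triangular,
each of their $i\times i$ minors is $x^{\sigma_i(\bd)}$ times a minor of $\mW^{-1}$, so it
has degree at most $\sigma_i(\bd)$. On the other hand, the first $i$ rows of $\mU^{-1}$
have a nonzero $i\times i$ minor. Since $\delta$ is sorted, the corresponding minor of
$\mU^{-1}x^\delta$ has degree at least $\sigma_i(\delta)$. Equality for $i=s$ follows by
taking determinants.
\end{proof}

\subsection{Reducing one window}

Let $\mB$ be an $s\times s$ $x$-Hermite matrix whose profile $\bd$ has entries in $[0,g]$,
with $g\ge1$. A \emph{window} is a nonempty interval $I\subset\{1,\dots,s\}$. Splitting the
indices into those before, in, and after $I$, we write
\[
\mB=\begin{bmatrix}\mB_{11}&&\\ \mB_{21}&\mB_{22}&\\ \mB_{31}&\mB_{32}&\mB_{33}\end{bmatrix},
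\]
where the first or last group may be empty. The diagonal blocks are $x$-Hermite. With
$c=\min_{i\in I}d_i$, define
\[
\mB^I=[x^{-c}\mB_{22}]_+ .
\]
This is an $x$-Hermite matrix with profile $(d_i-c)_{i\in I}$. Its degree is thus the
spread of $\bd$ on $I$, which may be much smaller than $g$. The next lemma shows that
nothing is lost by this truncation.

\begin{lemma}\label{lem:window}
Let $(\mU_I,\delta)$ be a reduction of $\mB^I$, and let $\delta'=(\delta_i+c)_i$. Then
$(\mU_I,\delta')$ is a reduction of $\mB_{22}$. From it, one can compute in time
$O(\Mmat(g,s))$ a matrix $\mU'\in\GL_s(\F[x])$ and an $x$-Hermite matrix $\mB'$ such that
\begin{itemize}
\item $\mB'=\mU'\mB\mV$ for some $\mV\in\GL_s(\cO)$;
\item the profile of $\mB'$ is $\bd$ with $(d_i)_{i\in I}$ replaced by $\delta'$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\mX=x^{-c}\mB_{22}$. We have $\deg\mX^{-1}\le0$ by~\eqref{eq:cond}, and
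$\deg(\mB^I-\mX)<0$. Hence $\mX^{-1}\mB^I=\I+\mX^{-1}(\mB^I-\mX)$ is invertible over $\cO$,
which proves the first claim.

Let $\mW=x^{-\delta'}\mU_I\mB_{22}$, a matrix invertible over $\cO$. Then
\[
\diag(\I,\mU_I,\I)\;\mB\;\diag(\I,\mW^{-1},\I)=
\begin{bmatrix}\mB_{11}&&\\ \mU_I\mB_{21}&x^{\delta'}&\\
\mB_{31}&\mB_{32}\mW^{-1}&\mB_{33}\end{bmatrix}.
\]
Put $\mC=[\mB_{32}\mW^{-1}]_+$. The matrix $\mB_{33}^{-1}(\mB_{32}\mW^{-1}-\mC)$ has entries
in $\cO$, again by~\eqref{eq:cond}. Multiplying the third block column by it and
subtracting the result from the second is thus a column operation over $\cO$. It replaces
$\mB_{32}\mW^{-1}$ by $\mC$ and changes nothing else.

The matrix is now polynomial, and three divisions bring it to $x$-Hermite form:
\begin{align*}
\mQ_{21}&=[\mU_I\mB_{21}\mB_{11}^{-1}]_+, & \mB_{21}'&=\mU_I\mB_{21}-\mQ_{21}\mB_{11},\\
\mQ_{32}&=[\mC x^{-\delta'}]_+, & \mB_{32}'&=\mC-\mQ_{32}x^{\delta'},\\
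\mQ_{31}&=[(\mB_{31}-\mQ_{32}\mB_{21}')\mB_{11}^{-1}]_+, &
\mB_{31}'&=\mB_{31}-\mQ_{32}\mB'_{21}-\mQ_{31}\mB_{11}.
\end{align*}
These are unimodular row operations, and $\mU'$ is their product with
$\diag(\I,\mU_I,\I)$. Each remainder is a matrix of negative degree times the diagonal
block $\mB_{11}$ or $x^{\delta'}$. Each of its columns therefore has degree less than the
corresponding diagonal entry, as required.

By Lemma~\ref{lem:major}, the entries of $\delta'$ lie in $[0,g]$ and $\deg\mU_I\le g$. So
all the polynomial matrices above have degree $O(g)$. The inverses of $\mW$ and of
$\mB_{11}\diag(x^{-d_i})_{i<\min I}$, both invertible over $\cO$, are needed only modulo
$x^{-O(g)}$. We thus use Lemma~\ref{lem:matmul} a bounded number of times.
\end{proof}

We call the passage from $\mB$ to $\mB'$ a \emph{step} on $I$. By Lemma~\ref{lem:major},
it has the following effect on the profile.
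\begin{itemize}
\item[(S1)] The entries indexed by $I$ become sorted, and they stay between their former
minimum and maximum. The other entries do not change.
\item[(S2)] No partial sum $\sigma_i$ increases, and $\sigma_s$ does not change.
\item[(S3)] The potential decreases by exactly
$\Phi\big((d_i-c)_{i\in I}\big)-\Phi(\delta)$.
\end{itemize}
For (S2) and (S3), note that the sum of the entries indexed by $I$ is preserved, so
$\sigma_i$ can change only for $i\in I$.

\subsection{Sweeps}

From now on, we fix
\[
k=256 .
\]
Let $s\ge3$ and $\kappa=\min(s,k)$. Cut $\{1,\dots,s\}$ into consecutive intervals
$I_1,\dots,I_\kappa$, each of size $\lfloor s/\kappa\rfloor$ or $\lceil s/\kappa\rceil$. A
\emph{sweep} consists of \emph{forward} steps on $I_j\cup I_{j+1}$ for
$j=1,\dots,\kappa-1$, followed by \emph{backward} steps on $I_j\cup I_{j+1}$ for
$j=\kappa-1,\dots,1$. The following dichotomy is the key to the analysis.

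\begin{lemma}\label{lem:sweep}
Suppose that a sweep turns a profile $\bd$ with entries in $[0,g]$ into $\bd'$. If
$h(\bd')>g/8$, then
\[
\Phi(\bd)-\Phi(\bd')\ge\frac{s^2g}{512\,k^4}.
\]
\end{lemma}

\begin{proof}
Let $D_i=\sigma_i(\bd)-\sigma_i(\bd')\ge0$ for $0\le i\le s$, and let $D=\max_iD_i$. By
(S2), between any two moments of the sweep, each $\sigma_i$ decreases by an amount in
$[0,D]$. The sum of the entries indexed by $I_j$ is a difference of two partial sums, so it
changes by at most $D$. Since $|I_j|\ge s/(2k)$, the mean of these entries at any two
moments differs by at most
\[
\eta=2kD/s .
\]

At the end of the sweep, $\bd'$ is sorted on each $I_j$, by (S1). For $j<\kappa$, let
$\nu_j$ be the first entry of $\bd'$ in $I_{j+1}$. We claim that all entries of $\bd'$ in
$I_j$ are at most $\nu_j+\eta$. Backward step $j$ is the last step to modify $I_{j+1}$, so
just after it all entries in $I_j$ are at most $\nu_j$. This proves the claim for $j=1$.

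For $j\ge2$, the entries in $I_j$ are modified once more, by backward step $j-1$. By (S1),
it is enough to show that just before that step, the entries in $I_{j-1}$ are at most
$\nu_j+\eta$. These entries have not changed since forward step $j-1$. At the end of that
forward step, they were at most the mean over $I_j$. That mean exceeds by at most $\eta$
the mean over $I_j$ just after backward step $j$, which is at most $\nu_j$. The claim
follows.

So $\bd'$ can decrease only at the $\kappa-1$ boundaries between intervals, and by at most
$\eta$ each time. Hence $h(\bd')\le k\eta=2k^2D/s$, and the hypothesis gives
$D>sg/(16k^2)$.

Finally, $D_0=0$ and $|D_i-D_{i-1}|=|d_i-d_i'|\le g$. Moving left from an index at which
$D_i=D$, we obtain
\[
\Phi(\bd)-\Phi(\bd')=\sum_iD_i\ \ge\ \sum_{j\ge0}\max(D-jg,0)\ \ge\ \frac{D^2}{2g}
\ \ge\ \frac{s^2g}{512\,k^4}. \qedhere
\]
\end{proof}

\subsection{The algorithm and its cost}

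Algorithm {\sf reduce} is given in Figure~\ref{fig:reduce}. In it, ${\sf step}(I)$ does
nothing if $I$ is empty. Otherwise, it calls ${\sf reduce}(\mB^I)$, applies
Lemma~\ref{lem:window}, and sets $\mB:=\mB'$ and $\mU:=\mU'\mU$. The tuple $\bd$ is always
the profile of the current matrix $\mB$, whereas $g$ keeps its initial value.

\begin{figure}[htbp]
\begin{center}
\fbox{\begin{minipage}{13cm}
Algorithm ${\sf reduce}(\mB)$

\medskip
{\it Input:} an $s\times s$ $x$-Hermite matrix $\mB$ with profile $\bd$, where $\min\bd=0$.\\
{\it Output:} a reduction of $\mB$.

\medskip
\begin{tabular}{@{}rl}
1.& if $\bd$ is sorted, return $(\I_s,\bd)$\\
2.& if $s=2$, return a reduction computed by Pad\'e approximation\\
3.& $g:=\max\bd$; \ $\mU:=\I_s$\\
4.& repeat a sweep, using {\sf step}, until $h(\bd)\le g/8$\\
5.& $q:=$ the largest index in $\{0,\dots,s\}$ such that $d_1,\dots,d_q\le g/2$\\
6.& ${\sf step}(\{1,\dots,q\})$; \ ${\sf step}(\{q+1,\dots,s\})$\\
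7.& if $0<q<s$ and $d_q>d_{q+1}$, then\\
  & \qquad ${\sf step}\big(\{i\le q: d_i>d_{q+1}\}\cup\{i>q: d_i<d_q\}\big)$\\
8.& return $(\mU,\bd)$
\end{tabular}
\end{minipage}}
\end{center}
\caption{Algorithm {\sf reduce}.}\label{fig:reduce}
\end{figure}

In line~2, the profile is $(g,0)$, where $g$ is the width, and
$\mB=\left[\begin{smallmatrix}x^g&0\\ f&1\end{smallmatrix}\right]$. Its rows generate the
module of all $(u,v)$ with $u\equiv vf\bmod x^g$. A row reduced basis of this module is
found deterministically in time $O(\sM(g)\lg g)$~\cite{BL94,GJV03}. Sorting its rows by
degree and multiplying by $\mB^{-1}$ gives $\mU$ in time $O(\sM(g))$.

We define the \emph{weight} of a call of size $s$ and width $g$ to be $w=s^2g$ if $s\ge3$,
and $w=0$ otherwise.

\begin{lemma}\label{lem:correct}
Algorithm {\sf reduce} terminates and is correct. A call of size $s$, width $g$ and weight
$w$ that reaches line~3 has the following properties.
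\begin{enumerate}
\item[(a)] Each step takes time $O(\Mmat(g,s))$, apart from its recursive call.
\item[(b)] The calls made by one sweep have size at most $2s/3$ and total weight at most $w/8$.
\item[(c)] The calls made in lines~6 and~7 have total weight at most $3w/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
We argue by induction on $s+g$. Lines~1 and~2 have been justified, so let $s\ge3$ and
$g\ge1$. By (S1), the profile stays in $[0,g]$. If $\mB_0$ is the input, then at all times
$\mB=\mU\mB_0\mV$ with $\mV\in\GL_s(\cO)$. Thus $\mU=\mB\mV^{-1}\mB_0^{-1}$ has degree at
most $g$, by~\eqref{eq:cond}. Together with Lemma~\ref{lem:window}, this gives (a).

If $s\le k$, the calls made by a sweep have size $2$ and weight $0$. Otherwise there are
fewer than $2k$ of them, each of size at most $2\lceil s/k\rceil\le4s/k$ and width at most
$g$. Their total weight is then at most $32w/k=w/8$. This proves (b), and these calls are
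correct by induction. The loop in line~4 terminates by Lemma~\ref{lem:sweep}, since $\Phi$
is nonnegative.

After line~5, the first $q$ entries of $\bd$ lie in $[0,g/2]$. If $q<s$, then
$d_{q+1}>g/2$, and $h(\bd)\le g/8$ implies that $d_{q+1},\dots,d_s$ lie in $(3g/8,g]$. The
two calls in line~6 therefore have width at most $5g/8$ and total weight at most $5w/8$.
After them, both parts are sorted and lie in the same ranges as before.

If the test in line~7 fails, $\bd$ is sorted. Otherwise, let $a=d_{q+1}$ and $b=d_q$, so
that $3g/8<a<b\le g/2$. The set in line~7 is an interval. The entries in it lie in $[a,b]$,
those before it are at most $a$, and those after it are at least $b$. The call has width
less than $g/8$, hence weight at most $w/8$, which proves (c). By (S1), $\bd$ is sorted
after this step.

In the end $x^{-\bd}\mB\in\GL_s(\cO)$, so $(\mU,\bd)$ is a reduction of $\mB_0$.
\end{proof}

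We now bound the cost of the calls of width at most a given $g_0\ge1$. Let
$\lambda=\sM(g_0)/g_0$. For a large enough constant $c_0$ and for real $s\ge1$, put
\[
\mu(s)=c_0\,(s^{\omega-2}+\lambda),\qquad
\mu^*(s)=\sum_{j\ge0,\ (2/3)^js\ge1}\mu\big((2/3)^js\big),\qquad
\Lambda=2c_0\lambda\lg g_0 .
\]
We choose $c_0$ so that the cost in Lemma~\ref{lem:correct}(a) is at most $w\,\mu(s)$, and
line~2 costs at most $c_0\lambda g\lg g_0$. Both $\mu$ and $\mu^*$ are nondecreasing, and
$\mu^*(2s/3)=\mu^*(s)-\mu(s)$ for $s\ge3$.

\begin{lemma}\label{lem:cost}
Consider a call of size $s$, width $g\le g_0$ and weight $w$. Let $\bd$ be its input
profile, $\delta$ its output profile, and $\Gamma=\Phi(\bd)-\Phi(\delta)$. Its time $T$
satisfies
\[
T\le c_1\,w\,\mu(s)+\big(c_2\,\mu^*(s)+\Lambda\big)\,\Gamma,
\qquad\text{with } c_1=32k,\quad c_2=3072\,k^5 .
\]
\end{lemma}

\begin{proof}
We use the same induction. A call that returns in line~1 performs no field operation. If it
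returns in line~2, then $\delta_1\le\delta_2$ and $\delta_1+\delta_2=g$. So
$\Gamma=g-\delta_1\ge g/2$, and $T\le\Lambda\Gamma$.

Otherwise, let $\ell+1$ be the number of sweeps. Write $\Gamma=\Gamma_1+\Gamma_2$, where
$\Gamma_1$ is the decrease of the potential in line~4, and $\Gamma_2$ is its decrease in
lines~6 and~7. Lemma~\ref{lem:sweep} applies to each of the first $\ell$ sweeps, so
\begin{equation}\label{eq:paid}
\Gamma_1\ge\frac{\ell\,w}{512\,k^4}.
\end{equation}
There are at most $2k\ell+4k$ steps. By Lemma~\ref{lem:correct}, the recursive calls have
total weight at most $(\ell+1)w/8+3w/4=(\ell+7)w/8$. By (S3), the values of $\Gamma$ for the
calls in line~4 add up to $\Gamma_1$, and those for the other calls add up to $\Gamma_2$.
The calls in line~4 have size at most $2s/3$, and the others have size at most $s$. The
induction hypothesis gives
\begin{align*}
T&\le(2k\ell+4k)\,w\mu(s)+c_1\frac{\ell+7}{8}\,w\mu(s)\\
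&\qquad+\big(c_2\mu^*(s)-c_2\mu(s)+\Lambda\big)\Gamma_1+\big(c_2\mu^*(s)+\Lambda\big)\Gamma_2\\
&=c_1w\mu(s)+\big(c_2\mu^*(s)+\Lambda\big)\Gamma+\big(6k\ell w-c_2\Gamma_1\big)\mu(s).
\end{align*}
The last term is nonpositive, by~\eqref{eq:paid}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lattice}]
We call {\sf reduce} on $\mB^I$ with $I=\{1,\dots,r\}$. By Lemma~\ref{lem:window}, this
yields a reduction $(\mU,\delta)$ of $\mB$, and $\deg\mU\le g$ by Lemma~\ref{lem:major}. We
apply Lemma~\ref{lem:cost} with $g_0=g$. Both $w$ and $\Gamma$ are at most $r^2g$. Since
$\omega>2$, we have $\mu^*(r)=O(r^{\omega-2}+\lambda\lg r)$. The time is therefore
\[
O\big(r^\omega g+r^2\sM(g)\lg r+r^2\sM(g)\lg g\big).
\]
If $r\le g$, the middle term is bounded by the last one. If $r>g$, then $\sM(g)/g$ and
$\lg r$ are both $O(r^{(\omega-2)/2})$, so the middle term is $O(r^\omega g)$.
\end{proof}

\section{Block Toeplitz systems and approximants}\label{sec:toeplitz}

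We first apply Theorem~\ref{thm:lattice} to a block Toeplitz matrix, with no assumption on
its rank or on its minors.

\begin{proposition}\label{prop:toeplitz}
Let $\mT=(\mT_{i-j})_{0\le i,j<\ell}$, with blocks in $\F^{a\times a}$. The following can be
computed deterministically in time $O(a^\omega\ell+a^2\sM(\ell)\lg\ell)$:
\begin{enumerate}
\item[(a)] at most $2a$ vectors $\vu^{(i)}$ and positive integers $e_i$ such that the
vectors $(\Z_{\ell,0}\otimes\I_a)^j\vu^{(i)}$, for $0\le j<e_i$, form a basis of $\ker\mT$;
\item[(b)] for each of at most $2a$ given vectors $\vb$, a solution of $\mT\vu=\vb$, or the
information that there is none.
\end{enumerate}
\end{proposition}

\begin{proof}
We identify a vector $\vu\in\F^{a\ell}$ with blocks $\vu_0,\dots,\vu_{\ell-1}$ with the
polynomial row vector $u=\sum_j\vu_j^tx^j$, and similarly $\vb$ with $b$. Let
$\mF=\sum_{|j|<\ell}\mT_j^tx^j$. For $0\le i<\ell$, the coefficient of $x^i$ in $u\mF$ is
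the transpose of block $i$ of $\mT\vu$. Consider the $x$-Hermite matrix
\[
\mB=\begin{bmatrix}x^{2\ell}\I_a&0\\ x^\ell\mF&\I_a\end{bmatrix},
\]
the row vector $y=(x^\ell b,0)$, and the set
\[
\Sigma_b=\{z\in\F[x]^{1\times2a}:\ \deg(z\mB-y)<\ell\}.
\]
For $z=(v,u)$ we have $z\mB-y=\big(x^\ell(x^\ell v+u\mF-b),\,u\big)$. So $z\in\Sigma_b$ if
and only if $\deg u<\ell$ and $[u\mF]_+-b=-x^\ell v$. Hence $z\mapsto u$ is a bijection from
$\Sigma_b$ onto the set of solutions of $\mT\vu=\vb$.

By Theorem~\ref{thm:lattice}, we compute a reduction $\mU\mB=x^\delta\mW$ within the
announced time, and $0\le\delta_i\le2\ell$ by Lemma~\ref{lem:major}. Write $z=\xi\mU$ with
$\xi$ polynomial, and let $\zeta=y\mW^{-1}x^{-\delta}$. Then
$z\mB-y=(\xi-\zeta)x^\delta\mW$, so that
\begin{equation}\label{eq:cvp}
z\in\Sigma_b\iff\deg(\xi_i-\zeta_i)<\ell-\delta_i\quad\text{for }i=1,\dots,2a .
\end{equation}
The choice $\xi=[\zeta]_+$ minimizes all these degrees at once. The system thus has a
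solution if and only if $[\zeta]_+\mU\in\Sigma_b$. Computing this vector requires $\mW^{-1}$
only modulo $x^{-2\ell}$. For $2a$ right-hand sides, the computation and the test take a
bounded number of operations from Lemma~\ref{lem:matmul}, in size $2a$ and degree $O(\ell)$.
This proves (b).

For $b=0$, condition~\eqref{eq:cvp} reads $\deg\xi_i<\ell-\delta_i$. For each $i$ with
$e_i=\ell-\delta_i>0$, let $u^{(i)}$ be the right half of row $i$ of $\mU$. The vectors
$x^ju^{(i)}$ with $0\le j<e_i$ then form a basis of $\ker\mT$. They all have degree less
than $\ell$, so multiplication by $x^j$ acts on $u^{(i)}$ as $(\Z_{\ell,0}\otimes\I_a)^j$.
This proves (a).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:approx}]
We compute a reduction $(\mU,\delta)$ of the $x$-Hermite matrix
\[
\mB=\begin{bmatrix}x^{2\tau+1}\I_{r'}&0\\ x^{\tau+1}\mF&\I_r\end{bmatrix},
\]
and then the product $\mU\mB$. Since $(v,u)\mB=(x^{\tau+1}(x^\tau v+u\mF),u)$, the vectors of
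degree at most $\tau$ in the row module of $\mB$ are exactly the $(0,u)$ with
$\deg u\le\tau$ and $u\mF\equiv0\bmod x^\tau$. These vectors $u$ generate the module of
approximants, because it contains the rows of $x^\tau\I_r$. Now $\xi\mU\mB$ has degree
$\max_i(\deg\xi_i+\delta_i)$. So every vector of degree at most $\tau$ in the row module is a
combination of the rows of $\mU\mB$ with $\delta_i\le\tau$. These rows have linearly
independent leading coefficient vectors, and their last $r$ entries give the required basis.
\end{proof}

\section{Structured inversion and system solving}\label{sec:inv}

We now prove Theorem~\ref{thm:main}. In Sections~\ref{ssec:block} and~\ref{ssec:solve},
\emph{within budget} means deterministically in time
$O(\alpha^{\omega-1}p+\alpha\sM(p)\lg p)$.

\subsection{Reduction to a block Toeplitz matrix}\label{ssec:block}

As mentioned in the introduction, the idea of this reduction is Jeannerod's~\cite{Jea}.

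\paragraph{Step 1: a Toeplitz-like matrix.}
Let $\mL$ and $\mR$ be as in Proposition~\ref{prop:equiv}(a), let $(\mG',\mH')$ be the
$\cH$-generator of length $\alpha+2$ of $\mL\mA\mR$, and put $\mC=\mL\mA\mR\,\J_n$. From
$\Z_{n,1}^t\J_n=\J_n\Z_{n,1}$ we get $\Z_{m,0}\mC-\mC\Z_{n,1}=\mG'(\J_n\mH')^t$. Multiplying
on the right by $\Z_{n,1}^t=\Z_{n,1}^{-1}$ gives
\begin{equation}\label{eq:stein}
\mC-\Z_{m,0}\,\mC\,\Z_{n,1}^t=\mG''\mH''^{\,t},\qquad
\mG''=-\mG',\quad \mH''=\Z_{n,1}\J_n\mH'.
\end{equation}
We can multiply $\mC$ or $\mC^t$ by $\alpha$ vectors within budget. Indeed, splitting the
columns of $(\mG',\mH')$ expresses $\mL\mA\mR$ as a sum of at most three matrices with
$\cH$-generators of length $\alpha$, and Proposition~\ref{prop:mul} applies to each of them
and to its transpose.

\paragraph{Step 2: cutting the shift into $\alpha$ pieces.}
Let $\ell=\lceil p/\alpha\rceil$ and $\bar p=\alpha\ell$, so that $p\le\bar p<2p$. Let
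$\mS=\I_\alpha\otimes\Z_{\ell,0}$, and let $\mE_m$ and $\mE_n$ consist of the first $m$ and
$n$ columns of $\I_{\bar p}$. We pad $\mC$ with zeros to get the $\bar p\times\bar p$ matrix
$\bar\mC=\mE_m\mC\mE_n^t$.

Number the columns from $1$. Column $j$ of $\mS\mE_m-\mE_m\Z_{m,0}$ is zero unless $\ell$
divides $j$ or $j=m$. There are $\lceil m/\ell\rceil\le\alpha$ such indices. The same holds
for $\mS\mE_n-\mE_n\Z_{n,1}$, with $n$ in place of $m$. We can therefore write down matrices
$\mX_1,\mY_1,\mX_2,\mY_2$, with $\alpha$ columns each, such that
\[
\mS\mE_m=\mE_m\Z_{m,0}+\mX_1\mY_1^t,\qquad \mS\mE_n=\mE_n\Z_{n,1}+\mX_2\mY_2^t .
\]
It follows that
\[
\mS\bar\mC\mS^t=\mE_m\Z_{m,0}\mC\Z_{n,1}^t\mE_n^t+\mX_1\mY_1^t\mC(\mS\mE_n)^t
+\mE_m\Z_{m,0}\mC\mY_2\mX_2^t .
\]
With~\eqref{eq:stein}, this yields $\bar\mC-\mS\bar\mC\mS^t=\bar\mG\bar\mH^t$, where
\[
\bar\mG=\big[\,\mE_m\mG''\mid-\mX_1\mid-\mE_m\Z_{m,0}\mC\mY_2\,\big],\qquad
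\bar\mH=\big[\,\mE_n\mH''\mid\mS\mE_n\mC^t\mY_1\mid\mX_2\,\big].
\]
These matrices have $\rho=3\alpha+2$ columns. By Step~1, they can be computed within budget.

\paragraph{Step 3: the block Toeplitz matrix.}
Since $\mS^\ell=0$, we have $\bar\mC=\sum_{j<\ell}\mS^j\bar\mG(\mS^j\bar\mH)^t$. Let $\Pi$ be
the perfect shuffle permutation, for which $\Pi\mS\Pi^t=\Z_{\ell,0}\otimes\I_\alpha$. Cut
$\Pi\bar\mG$ into $\alpha\times\rho$ blocks $\bar\mG_0,\dots,\bar\mG_{\ell-1}$, put
$\bar\mG_j=0$ for $j<0$, and do the same with $\Pi\bar\mH$. Then
\[
\Pi\bar\mC\Pi^t=\mK_G\mK_H^t,\qquad
\mK_G=(\bar\mG_{i-j})_{0\le i,j<\ell},\quad \mK_H=(\bar\mH_{i-j})_{0\le i,j<\ell}.
\]
Let $a=\rho+\alpha$, and let $\mT=(\mT_{i-j})_{0\le i,j<\ell}$ have the $a\times a$ blocks
\[
\mT_0=\begin{bmatrix}-\I_\rho&\bar\mH_0^t\\ \bar\mG_0&0\end{bmatrix},\qquad
\mT_j=\begin{bmatrix}0&\bar\mH_{-j}^t\\ \bar\mG_j&0\end{bmatrix}\quad(j\ne0).
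\]
For $\vv\in\F^{\rho\ell}$ and $\vz\in\F^{\alpha\ell}$, denote by
$\langle\vv,\vz\rangle\in\F^{a\ell}$ the vector whose $j$th block is the $j$th block of $\vv$
followed by the $j$th block of $\vz$. Define $\pi\langle\vv,\vz\rangle=\Pi^t\vz$.

\begin{lemma}\label{lem:embed}
For every $\vc\in\F^{\bar p}$, the linear map $\pi$ is a bijection from the solutions of
$\mT\vu=\langle0,\Pi\vc\rangle$ onto the solutions of $\bar\mC\vy=\vc$. Moreover,
$\pi\circ(\Z_{\ell,0}\otimes\I_a)=\mS\circ\pi$.
\end{lemma}

\begin{proof}
By construction,
$\mT\langle\vv,\vz\rangle=\langle\mK_H^t\vz-\vv,\ \mK_G\vv\rangle$. This equals
$\langle0,\Pi\vc\rangle$ if and only if $\vv=\mK_H^t\vz$ and
$\Pi\bar\mC\Pi^t\vz=\Pi\vc$, which is the first claim. The second follows from the
definition of $\Pi$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{ssec:solve}

We have $a=O(\alpha)$ and $\alpha\sM(\ell)\le\sM(\bar p)=O(\sM(p))$. Hence
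$a^\omega\ell+a^2\sM(\ell)\lg\ell$ is $O(\alpha^{\omega-1}p+\alpha\sM(p)\lg p)$, and
Proposition~\ref{prop:toeplitz} can be applied to $\mT$ within budget.

\paragraph{Linear systems.}
Let $\vb\in\F^m$. The equation $\bar\mC\vy=\mE_m\mL\vb$ is equivalent to
$\mC\mE_n^t\vy=\mL\vb$, hence to $\mA(\mR\J_n\mE_n^t\vy)=\vb$. The map $\mR\J_n\mE_n^t$ is
onto. So $\mA\vx=\vb$ has a solution if and only if $\bar\mC\vy=\mE_m\mL\vb$ has one, and
then $\vx=\mR\J_n\mE_n^t\vy$ is a solution. By Lemma~\ref{lem:embed} and
Proposition~\ref{prop:toeplitz}(b), we can treat $\alpha$ such systems within budget.

\paragraph{Rank and nonzero kernel vectors.}
Take $\vu^{(i)}$ and $e_i$ from Proposition~\ref{prop:toeplitz}(a), and put
$\vy^{(i)}=\pi(\vu^{(i)})$. By Lemma~\ref{lem:embed}, the vectors $\mS^j\vy^{(i)}$ with
$0\le j<e_i$ form a basis of $\ker\bar\mC$. In particular,
\[
\rank\mA=\rank\bar\mC=\bar p-\textstyle\sum_ie_i .
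\]
We also have $\ker\mC=\mE_n^t\ker\bar\mC$. The kernel of $\mE_n^t$ is spanned by the last
$\bar p-n$ unit vectors, so it is stable under $\mS$. Thus, if all the vectors
$\mE_n^t\vy^{(i)}$ vanish, then $\ker\mC=0$ and $\ker\mA=0$. Otherwise, any nonzero
$\mE_n^t\vy^{(i)}$ gives the nonzero vector $\mR\J_n\mE_n^t\vy^{(i)}$ in $\ker\mA$. This
completes the treatment of ${\sf solve}(\cL,\alpha)$ and of the rank, for every invertible
operator $\cL$ associated with a pair of families.

\paragraph{Inversion.}
Let $m=n$. By Proposition~\ref{prop:equiv}(b), it suffices to invert a matrix $\mA'$ given by
an $\cH$-generator $(\mG',\mH')$ of length $\alpha+2$. If $\alpha+2>m$, we first replace this
generator by $(\mG'\mH'^{\,t},\I_m)$, in time $O(m^\omega)=O(\alpha^{\omega-1}p)$. Its length
is then at most $\min(\alpha+2,m)$, so the previous paragraphs apply to $\mA'$. They also
apply to $\mA'^{\,t}$, which has the generator $(-\mH',\mG')$ for the operator
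$\nabla_{\Z_{m,1},\Z_{m,0}^t}$.

We compute the rank of $\mA'$. If it equals $m$, we compute $\mA'^{-1}\mG'$ and
$\mA'^{-t}\mH'$ by solving linear systems. Since
\[
\cH'(\mA'^{-1})=-\mA'^{-1}\,\cH(\mA')\,\mA'^{-1}=(-\mA'^{-1}\mG')\,(\mA'^{-t}\mH')^t,
\]
this gives an $\cH'$-generator of $\mA'^{-1}$ of length at most $\alpha+2$, within budget.
The proof of Theorem~\ref{thm:main} is complete. \qed

\subsection{A lower bound}

The term $\alpha^{\omega-1}p$ is the cost of $p/\alpha$ dense products of size $\alpha$. A
standard use of Sch\"onhage's asymptotic sum inequality shows that a term of this form is
necessary for $\alpha$ right-hand sides. We make no such claim for a single right-hand side,
or for the term $\alpha\sM(p)\lg p$.

\begin{proposition}\label{prop:lower}
Let $\F$ be infinite, and let $\omega_0$ be the infimum of the feasible exponents of matrix
multiplication over $\F$. Let $\alpha\ge8$ be a multiple of $4$ that divides $p$. Any
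algebraic computation tree that solves $\alpha$ linear systems with an invertible
$p\times p$ matrix, given by a $\nabla_{\Z_{p,0},\Z_{p,1}}$-generator of length $\alpha$, has
cost $\Omega(\alpha^{\omega_0-1}p)$.
\end{proposition}

\begin{proof}
Write $\alpha=4\gamma$ and $p=\alpha\ell$. Let $\mX$ and $\mY$ be $\gamma\times\gamma$
polynomial matrices of degree less than $\ell$. Let $\mK$ be the matrix of
$v\mapsto\mX v\bmod x^{2\ell}$, acting on columns of $\gamma$ polynomials of degree less than
$2\ell$, with coefficients listed one polynomial after the other. The $p\times p$ matrix
$\mA=\left[\begin{smallmatrix}\I&-\mK\\0&\I\end{smallmatrix}\right]$ commutes with
$\mS=\I_{2\gamma}\otimes\Z_{2\ell,0}$, so
\[
\nabla_{\Z_{p,0},\Z_{p,1}}(\mA)=(\Z_{p,0}-\mS)\mA-\mA(\Z_{p,1}-\mS).
\]
Each of the two differences has at most $2\gamma$ nonzero entries, all equal to $1$. Hence
$\mA$ has a generator of length $\alpha$ whose columns are zero vectors, unit vectors, or
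rows and columns of $\mA$, up to sign. As $\mA^{-1}$ maps $(0,\vy)$ to $(\mK\vy,\vy)$,
solving $\gamma$ systems computes $\mX\mY$.

The generic path of the tree is thus a straight-line program for the bilinear map
$(\mX,\mY)\mapsto\mX\mY$. The rank of this map is at most twice the number of
multiplications and divisions in the program~\cite[\S14.1]{BCS97}. By interpolation and
evaluation at $\ell$ points, the map restricts to $\ell$ independent products of
$\gamma\times\gamma$ matrices. The asymptotic sum inequality~\cite{Sch81},
\cite[Theorem~15.11]{BCS97} states that the latter have rank at least
$\ell\gamma^{\omega_0}$.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:matmul} for finite fields}\label{app:finite}

The proof combines Kronecker segmentation with the algorithms of Chudnovsky and Chudnovsky.
Fix $s$, and let $C(d)$ be the cost of multiplying two $s\times s$ matrices over $\F[x]$ of
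degree less than the integer $d$.

Put $f=\lceil\log_2(2d)\rceil\le d$ and $D=\lceil d/f\rceil\le2d/f$. Let
$\mathbb E=\F[\theta]$ be an extension of $\F$ of degree $e=2f$. Write each entry as
$\sum_{i<D}a_i(x)x^{fi}$ with $\deg a_i<f$, and map it to
$\sum_ia_i(\theta)y^i\in\mathbb E[y]$. Products $a_ib_j$ have degree less than $e$. The
product over $\F[x]$ can therefore be recovered from the product over $\mathbb E[y]$ with
$O(s^2d)$ additions.

Since $|\mathbb E|\ge4d^2$, the field $\mathbb E$ has an element of order at least $2D$. We
evaluate and interpolate at its first $2D-1$ powers. By~\cite{BS05}, this takes, for each
entry, a bounded number of products in $\mathbb E[y]$ in degree $O(D)$, and $O(D)$ additions
and multiplications by constants in $\mathbb E$. With Kronecker
substitution~\cite[\S8.4]{GG13}, the cost is $O(\sM(d))$ per entry. Each of the $2D-1$ matrix
products over $\mathbb E$ costs $C(e)+O(s^2\sM(e))$. Altogether,
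\[
\frac{C(d)}{d}\le8\,\frac{C(e)}{e}+O\Big(s^2\,\frac{\sM(d)}{d}\Big),
\qquad e\le2d,\quad e=O(\lg d).
\]
Applying this reduction twice, we get
$C(d)/d=O\big(C(e')/e'+s^2\sM(d)/d\big)$ for some $e'=O(\lg\lg d)$.

Multiplication in an extension of degree $j$ of a finite field has bilinear complexity
$O(j)$, with an absolute constant; see~\cite{CC88} and, for bounds uniform in the field, the
survey~\cite{Bal21}. Taking $j=2e'$ gives a bilinear algorithm with $O(e')$ multiplications
for polynomials of degree less than $e'$. Its linear maps cost $O(e'^{\,2})$, and it remains
valid for matrix coefficients. Hence $C(e')=O(s^\omega e'+s^2e'^{\,2})$, and
\[
C(d)=O\big(s^\omega d+s^2d\lg\lg d+s^2\sM(d)\big)=O(\Mmat(d,s)).
\]
The two extensions, the evaluation points and the bilinear algorithm depend only on $\F$ and
$d$. \qed

\end{document}
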